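# The number of copies needed to apply a function of a density matrix

Claude

*Autonomous unpublished manuscript*

*Abstract:* Copies of an unknown state $\rho$ can be used to apply $e^{-i\rho t}$, and other functions of $\rho$, to a second system. Here we determine, for every function, how many copies are needed if the count may not depend on the dimension. For states with no eigenvalue above $1/2$, the count $n$ is set by how well polynomials of degree $k$ approximate the function on intervals of length $\sqrt{(1+kx)/n}$ at each point $x$. This characterization is tight up to universal constant factors in the count and in the error $\epsilon$, and an additive $O(1/\epsilon)$. As a result, for arbitrary states, $t\ge1$ and small $\epsilon$, the unitary $e^{-it\sqrt\rho}$ takes $\Theta\big(t^4/(\epsilon^4\log^4(1/\epsilon))\big)$ copies, and the hardest $e^{-itg(\rho)}$ with 1-Lipschitz $g$ takes $\Theta\big(t^2/(\epsilon^2\log(1/\epsilon))\big)$.

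&nbsp;

Density matrix exponentiation converts copies of an unknown state $\rho$ into the evolution $e^{-i\rho t}$. Lloyd, Mohseni and Rebentrost showed that $O(t^2/\epsilon)$ copies give error $\epsilon$ in any dimension, and based quantum principal component analysis on this fact [1]. That count is optimal [2-3]. Applications often call for some other function of $\rho$, such as a square root or a smoothed projector onto the large eigenvalues. Reference [1] remarks that $e^{-ig(\rho)}$ is within reach whenever $g$ is easy to compute, but gives no count. Polynomials were treated in [2]. For other functions, the standard method is to approximate by a polynomial of degree $Q$, apply singular value transformation [4], and simulate its queries with $\tilde O(Q^2/\epsilon)$ copies [5-7].

This paper shows how far these counts can be reduced. First, we give a protocol whose cost depends only on local polynomial approximations to the function. Next, we show that every protocol, however it acts jointly on the copies, gives rise to such approximations. Finally, we evaluate the resulting formula. The $t^2/\epsilon$ law extends to functions with a Lipschitz derivative, but fails for $\rho^\alpha$ whenever $0<\alpha<2$ and $\alpha\ne1$. The $1/\epsilon^3$ copies spent on phase estimation in [1] are optimal if $\epsilon$ is both the resolution and the error.

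Let $F$ assign to each $x\in[0,1/2]$ a unit vector $F(x)$ in a finite-dimensional output register. For a state with eigenbasis $\chi_b$ and eigenvalues $r_b\le1/2$, zeros included, we wish to apply the isometry

$$V_F(\rho)=\sum_b|\chi_b\rangle\langle\chi_b|\otimes F(r_b).\tag{1}$$

The scalar choice $F=e^{-itg}$ gives $e^{-itg(\rho)}$. A pointer state centered at $x$ gives phase estimation. A protocol is any channel acting on the target and on copies of $\rho$. Its error is half the diamond-norm distance from (1), maximized over $\rho$. Let $n^*(F,\epsilon)\ge1$ be the least number of copies with which error $\epsilon$ can be reached in every dimension.

Define the widths

$$w_k(x)=\sqrt{(1+kx)/n}.\tag{2}$$

Call $F$ *$(n,\epsilon)$-regular* if the following holds for every integer $k\ge0$ with $4^k\le1/\epsilon$ and every $x\in[0,1/2]$. Some polynomial of degree at most $k$, with vector coefficients, is within $2^{-k}\sqrt\epsilon$ of $F$ throughout the window $[x,x+w_k(x)]\cap[0,1/2]$. Let $\nu(F,\epsilon)$ be the least integer $n\ge1$ for which $F$ is $(n,\epsilon)$-regular. Either $n^*$ or $\nu$ may be infinite. Our main result is that *there is a universal constant $C$ such that, for every $F$ and every $0<\epsilon\le1/4$,*

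$$\frac{\nu(F,4\epsilon)}{1600}\;\le\;n^*(F,\epsilon)\;\le\;C\Big[\nu(F,\epsilon/C)+\frac1\epsilon\Big].\tag{3}$$

Below, $C$ denotes universal constants that may change from line to line. The case $k=0$ of regularity, applied to consecutive windows, gives

$$\|F(x)-F(y)\|\le2\sqrt\epsilon\,\big(1+\sqrt n\,|x-y|\big).\tag{4}$$

In particular, the term $1/\epsilon$ in (3) is redundant whenever two values of $F$ are at distance at least 1.

We begin with the upper bound. Suppose that $F$ is $(n,\epsilon)$-regular. It suffices to reach error $C\epsilon$ with $O(n+1/\epsilon)$ copies when $\epsilon$ is below a fixed small constant. Regularity persists as $n$ grows, so we take $n\ge1/\epsilon$, and $n$ is then large. For $j\ge1$, let $U_j$ be the union of the complex discs $|z-x|<c\,w_j(x)$ over $x\in[0,1/2]$. We will find universal constants $c\le1$ and $A$, and a vector polynomial $h$ of degree at most $n$, such that

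$$\|h-F\|\le C\epsilon\ \text{ on }[0,1/2],\qquad\|h'\|\le C\sqrt{n\epsilon}\;e^{Aj}\ \text{ on }\overline{U_j}\quad(1\le j\le n).\tag{5}$$

First we show how such a polynomial is used.

Write $h(x)=\sum_ka_kx^k$ and take $N\ge2n$ copies. Let $S_i$ swap the target with copy $i$, let $(N)_k=N(N-1)\cdots(N-k+1)$, and set

$$T=\sum_ka_k\otimes\frac1{(N)_k}\sum_{i_1,\dots,i_k\ \rm distinct}S_{i_k}\cdots S_{i_1}.\tag{6}$$

The inner sums are Hermitian and commute with permutations of the copies. The elements of the group algebra of $\mathfrak S_{N+1}$ that commute with $\mathfrak S_N$ commute with one another [8]. Hence $T=\sum_\omega X_\omega\otimes\Pi_\omega$, where the $X_\omega$ are vectors and the $\Pi_\omega$ are orthogonal projectors that sum to the identity. The protocol applies the isometry

$$W=\sum_\omega\hat X_\omega\otimes\Pi_\omega,\qquad\hat X=X/\|X\|,$$

and discards the copies. If $X=0$, then $\hat X$ is any fixed unit vector.

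To analyze the protocol, let the target be an eigenvector $\chi$ with eigenvalue $r$. Let $X$ be the random vector obtained by measuring $\{\Pi_\omega\}$ on $\chi\otimes\rho^{\otimes N}$. We claim that for a suitable $N=O(n)$,

$$\mathbb EX=h(r),\qquad\mathbb E\|X-h(r)\|^2\le C\epsilon.\tag{7}$$

Purify each copy as $\Omega=\sum_b\sqrt{r_b}\,|\chi_b,b\rangle$, and call a copy together with its purifier a register. Put $G=(z-\rho)^{-1}$ and $E_i=S_i-\rho$, with $\rho$ acting on the target. Substituting $S_i=\rho+E_i$ in (6) and collecting the terms with $j$ factors $E_i$ gives the Hoeffding expansion [9-10]

$$T(\chi\otimes\Omega^{\otimes N})=\sum_{j=0}^nY_j,\qquad Y_j=\frac1{2\pi i}\oint h(z)\otimes y_j(z)\,dz,\tag{8}$$

$$y_j(z)=\frac1{(N)_j}\sum_{i_1,\dots,i_j\ \rm distinct}GE_{i_j}G\cdots GE_{i_1}G\,(\chi\otimes\Omega^{\otimes N}).$$

The contour encloses the spectrum, and $Y_0=h(r)\otimes\chi\otimes\Omega^{\otimes N}$. Since $\langle\Omega|S_i|\Omega\rangle=\rho$, the operator $E_i$ acts on a fresh register as $S_i$ followed by the projection of that register onto $\Omega^\perp$. Terms with different sets $\{i_1,\dots,i_j\}$ are therefore orthogonal. This proves the first part of (7), and identifies the variance as $\sum_{j\ge1}\|Y_j\|^2$.

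Let $P_j$ be the projector that symmetrizes $j$ registers, and let $\zeta_j=GS_jG\cdots GS_1G(\chi\otimes\Omega^{\otimes j})$. There are $\binom Nj$ sets of indices. For each, the sum over orderings is $j!\,P_j\zeta_j$, followed by the projection onto $(\Omega^\perp)^{\otimes j}$. Thus

$$\|y_j\|^2\le j!\,\|P_j\zeta_j\|^2/(N)_j .$$

Now $\zeta_j=B\zeta_{j-1}$, where $B$ acts on the target and creates register $j$:

$$Bv=\sum_b\frac{\sqrt{r_b}}{z-r_b}\;\chi_b\otimes|v,b\rangle .$$

Put $\beta_b=r_b/|z-r_b|^2$, so that $B^\dagger B=\sum_b\beta_b$. If $(l\,j)$ exchanges registers $l$ and $j$, then $B^\dagger(l\,j)B$ sends $v\otimes|u,b\rangle_l$ to $\beta_b\,u\otimes|v,b\rangle_l$. Its norm is $\max_b\beta_b$. Using $P_j=j^{-1}\big(1+\sum_{l<j}(l\,j)\big)P_{j-1}$ and induction on $j$, we obtain

$$\|y_j(z)\|^2\le\frac1{(N)_j\,|z-r|^2}\prod_{l=0}^{j-1}\Big(\sum_b\beta_b+l\max_b\beta_b\Big).\tag{9}$$

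This estimate is the source of the widths (2). For $j\ge2$, take the contour to be $\partial U_j$. There $|z-r_b|^2\ge c^2(1+jr_b)/n$ for every $b$, so each factor of the product is at most $2n/c^2$. We bound the first two factors instead by $2(\sum_b\beta_b)^2$ together.

Because $\oint y_j\,dz=0$, we may replace $h(z)$ in (8) by $h(z)-h(r)$. The function $w_j$ is concave, so $U_j$ is convex, and (5) gives $\|h(z)-h(r)\|\le C\sqrt{n\epsilon}\,e^{Aj}|z-r|$. A convex curve has length at most $2\pi R$ inside any disc of radius $R$. Hence $\oint|z-r_b|^{-2}|dz|\le4\pi\sqrt n/c$, and the same bound holds for $\oint\sum_b\beta_b\,|dz|$. With $(N)_j\ge(N/2)^j$, these estimates combine to give

$$\|Y_j\|\le C\sqrt\epsilon\,\Big(\frac{4e^{2A}n}{c^2N}\Big)^{j/2}.$$

For $j=1$, evaluating the residues gives $\|Y_1\|^2\le N^{-1}\sum_br_b\|h[r,r_b]\|^2\le C\epsilon$, where $h[r,r_b]$ is the divided difference. Choosing $N=\lceil16e^{2A}n/c^2\rceil$ proves (7).

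The moments (7) control the error of the channel. For a unit vector $f$, let $J$ be the real-linear orthogonal projection perpendicular to $f$. Then every vector $X$ satisfies

$$\|\hat X-f-J(X-f)\|\le C\|X-f\|^2 .$$

This is Taylor's theorem when $\|X-f\|\le1/2$, and the triangle inequality otherwise. Taking $f=F(r)$ and using (5) and (7), we find $\|\mathbb E\hat X-F(r)\|\le C\epsilon$.

The operator $\bar W=\langle\Omega^{\otimes N}|W|\Omega^{\otimes N}\rangle$ commutes with every unitary on the target that commutes with $\rho$. It therefore has the form (1), with $\mathbb E\hat X$ in place of $F(r)$, and $\|\bar W-V_F(\rho)\|\le C\epsilon$. The channel implemented by the protocol is conjugation by $\bar W$ plus a completely positive map. The latter has diamond norm $\|1-\bar W^\dagger\bar W\|\le2\|\bar W-V_F(\rho)\|$. The error of the protocol is thus at most $C\epsilon$.

It remains to construct $h$. We do this by joining the local polynomials of each degree with smooth steps. Let $K$ be the largest integer with $4^K\le1/\epsilon$, so that $K+1\le\ln n$. Fix $k\le K$, and put $m=k+1$ and $\eta=2^{-k}\sqrt\epsilon$. The function

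$$x(\tau)=\frac\tau{8\sqrt n}+\frac{k\tau^2}{256\,n}\qquad(\tau\ge0)$$

satisfies $x'(\tau)=w_k(x(\tau))/8$. Set $x_l=x(l)$, $s_l=x'(l)$ and $u_l=(z-x_l)/s_l$. Sums over $l$ stop at the last node in $[0,1/2]$, and $x_{-1}=x_{-2}=0$. We have $1\le s_{l+1}/s_l\le17/16$. Since $x'$ is affine and positive, we also have $|x(\tau)-x_l|\ge|\tau-l|s_l/2$. Consequently, for every complex $z$,

$$\sum_l\max(1,|{\rm Re}\,u_l|)^{-2}\le C.\tag{10}$$

Let $p_l$ be the polynomial of degree at most $k$ for the window that starts at $x_{l-2}$. It is within $\eta$ of $F$ on $[x_{l-2},x_{l+3}]\cap[0,1/2]$. For $l\ge1$, the difference $q_l=p_l-p_{l-1}$ therefore has norm at most $2\eta$ at all points of $[0,1/2]$ within $s_l$ of $x_l$. These points include the interval $[x_l-s_l/2,x_l]$. By the Bernstein–Walsh inequality, a polynomial of degree $k$ bounded by 1 on $[-1,1]$ is bounded by $(1+2|z|)^k$ at $z$ [11]. Hence

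$$\|q_l(z)\|\le2\eta\,\big(11\max(1,|u_l|)\big)^k.\tag{11}$$

As the smooth step we use the entire function $\theta(u)=Z^{-1}\int_{-\infty}^u(\sin v/v)^{4m}dv$, normalized so that $\theta(+\infty)=1$. The contribution of $|v|\le(4m)^{-1/2}$ shows that $Z\ge(4m)^{-1/2}$. Let $H(u)$ be 1 for ${\rm Re}\,u\ge0$ and 0 otherwise. Integrating $|\sin v/v|\le e^{|{\rm Im}\,v|}\min(1,1/|v|)$ along a horizontal ray gives

$$|\theta(u)-H(u)|\le4m\,e^{4m|{\rm Im}\,u|}\max(1,|{\rm Re}\,u|)^{1-4m}.\tag{12}$$

For real $u$ we also have $0\le\theta\le1$. Define

$$h_k(z)=p_0(z)+\sum_{l\ge1}\theta(11u_l)\,q_l(z)=p_*(z)+\sum_{l\ge1}(\theta-H)(11u_l)\,q_l(z),\tag{13}$$

where $*$ is the index of the last node in $[0,1/2]$ with $x_l\le{\rm Re}\,z$, or 0 if there is none. The first expression shows that $h_k$ is entire. We claim that for all $x\in[0,1/2]$,

$$\|h_k(x)-F(x)\|\le C\,2^{-k}\sqrt\epsilon,\tag{14}$$

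$$\|h_k(z)-F(x)\|\le\sqrt\epsilon\,e^{Aj}\qquad\text{if }j\ge k+1\text{ and }|z-x|\le w_j(x).\tag{15}$$

For (14), use the second expression in (13) at $z=x$. The polynomial $p_*$ is within $\eta$ of $F(x)$. Each term with $|u_l|\le1$ is at most $2\eta$. By (11) and (12), each other term is at most $8m\eta(11|u_l|)^{-3m}\le\eta|u_l|^{-2}$. Now sum using (10).

For (15), put $\lambda_l=w_j(x)/s_l=8\sqrt{(1+jx)/(1+kx_l)}$, which bounds $|{\rm Im}\,u_l|$. By (11) and (12), term $l$ of the sum is at most

$$\sqrt\epsilon\;e^{Cm(1+\lambda_l)}\max(1,|{\rm Re}\,u_l|)^{-3m}.$$

We always have $\lambda_l\le10\sqrt j$. If $x\le x_l+1/j$, we also have $\lambda_l\le14\sqrt{j/m}$. So $m\lambda_l\le14j$ unless both $j<m^2$ and $x>x_l+1/j$.

In that exceptional case, $x-x_l>1/\ln^2n$, whereas $w_j(x)$ and $s_l$ are $O(\ln n/\sqrt n)$. Then ${\rm Re}\,u_l\ge n^{1/4}$, and so $|{\rm Re}\,u_l|^{-m}\le e^{-m^2/4}$. This compensates for the growth, because $10Cm\sqrt j\le m^2/4+100C^2j$. In all cases, term $l$ is at most $\sqrt\epsilon\,e^{Cj}\max(1,|{\rm Re}\,u_l|)^{-2}$, and (10) bounds the sum.

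To finish (15) we must bound $p_*(z)-F(x)$. By (4), the polynomial $p_*-F(x_*)$ is at most $C\sqrt{m\epsilon}$ on an interval of length $s_*/2$ with $x_*$ as an endpoint. As in (11), it is at most $\sqrt\epsilon\,e^{Cm(1+|u_*|)}$ at $z$. The choice of $*$ gives $|x-x_*|\le w_j(x)+2s_*$. Thus $|u_*|\le2\lambda_*+2$, the index $*$ is not exceptional, and (4) gives $\|F(x_*)-F(x)\|\le C\sqrt{j\epsilon}$. This proves (15) for a large enough universal $A$.

Next we combine the degrees. For $k\ge1$, the difference $h_k-h_{k-1}$ is at most $C2^{-k}\sqrt\epsilon$ on $[0,1/2]$, by (14). It is at most $2\sqrt\epsilon\,e^{A(k+1)}$ on the disc $|z-x|\le w_k(x)$, by (15). One radius of this disc lies in $[0,1/2]$.

We use the two-constants theorem [11] in the following form. If an analytic function is bounded by $M_1$ on the unit disc and by $M_0\le M_1$ on one radius, then it is bounded by $M_0(M_1/M_0)^{\omega(z)}$ at $z$. Here $\omega(z)$ is the harmonic measure of the circle in the slit disc, and it tends to 0 as $z\to0$. It follows that, for a small universal $c$,

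$$\|h_k(z)-h_{k-1}(z)\|\le C\,2^{-k/2}\sqrt\epsilon\qquad\text{for }|z-x|\le2c\,w_k(x).$$

For $1\le j\le K$, write $h_K=h_{j-1}+\sum_{k=j}^K(h_k-h_{k-1})$ and apply (15) to $h_{j-1}$. For $j>K$, apply (15) to $h_K$ itself. In both cases,

$$\|h_K(z)-F(x)\|\le C\sqrt\epsilon\,e^{Aj}\qquad\text{for }|z-x|\le2c\,w_j(x).$$

Cauchy's estimate, together with (14) and $2^{-K}\le2\sqrt\epsilon$, shows that $h_K$ satisfies (5).

Finally, (11)-(13) give $\|h_K(z)\|\le e^{C\sqrt n\ln n}$ for $|z|\le8$. Let $h$ be the Taylor polynomial of $h_K$ of degree $n$ at the origin. On the disc $|z|\le2$, which contains every $\overline{U_j}$ with $j\le n$, the truncation changes the function and its derivative by less than $1/n\le\epsilon$. So $h$ satisfies (5), and the upper bound in (3) is proved.

We now show that no protocol does better. The idea is to hide one eigenvector in a degenerate eigenspace, vary its eigenvalue, and expand the output of the protocol in powers of the displacement. Suppose that a protocol uses $N$ copies and has error at most $\epsilon$.

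Fix $a\in(0,1/2]$, and let $D=\lfloor1/a\rfloor$, so that $D\ge2$ and $aD\ge1/2$. Let $P$ project onto a $D$-dimensional subspace, and let $e$ and $e_0$ be orthonormal vectors orthogonal to it. For a unit vector $\chi$ in the subspace, define

$$\rho_{y,\chi}=\rho_a+(y-a)\Delta_\chi,\qquad\rho_a=aP+(1-aD)|e\rangle\langle e|,\qquad\Delta_\chi=\frac{D|\chi\rangle\langle\chi|-P}{D-1}.\tag{16}$$

This is a state with all eigenvalues at most $1/2$ if $a\le y\le1/2$, and also if $0\le y\le a\le1/3$. Its eigenvalue on $\chi$ is $y$, and its eigenvalue on $e_0$ is 0.

Given one copy of $\chi$, use a controlled swap to prepare $(|0\rangle e_0\chi+|1\rangle\chi e_0)/\sqrt2$, as in [12]. Run the protocol on the first of the two systems, repeat the controlled swap, and discard both systems. This defines a channel $\Lambda$ that depends on neither $y$ nor $\chi$. On input $|\chi\rangle\langle\chi|\otimes\rho_{y,\chi}^{\otimes N}$, its output is within trace distance $\epsilon$ of the pure state

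$$\Phi_y=\big(|0\rangle F(0)+|1\rangle F(y)\big)/\sqrt2 .$$

The same is true after averaging over a uniformly random $\chi$. Expand the averaged input as

$$\mathbb E_\chi\,|\chi\rangle\langle\chi|\otimes\rho_{y,\chi}^{\otimes N}=\sum_{j=0}^N(y-a)^j\sigma_j,\qquad\sigma_0=(P/D)\otimes\rho_a^{\otimes N},$$

and put $\tau_j=\Lambda(\sigma_j)$. The vector polynomial

$$f(y)=\sum_j(y-a)^jf_j,\qquad f_j=2\,\langle1|\tau_j|0\rangle F(0),$$

is within $2\epsilon$ of $F(y)$ at every allowed $y$. Here we used that a traceless Hermitian matrix has operator norm at most half its trace norm. For the same reason, $\|f_j\|\le\|\tau_j\|_1$ when $j\ge1$.

These coefficients are small because the output at $y=a$ is nearly pure. Let $V$ be a Stinespring isometry for $\Lambda$, and let $\Pi=1-|\Phi_a\rangle\langle\Phi_a|$. Each $\sigma_j$ is supported within the support of $\sigma_0$, so the Cauchy–Schwarz inequality gives

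$$\|\Pi\tau_j\|_1\le\|\Pi V\sigma_0^{1/2}\|_2\,\|\sigma_0^{-1/2}\sigma_j\|_2\le\sqrt\epsilon\,\|\sigma_0^{-1/2}\sigma_j\|_2 .$$

For $j\ge1$, write $\tau_j=\Pi\tau_j+(1-\Pi)\tau_j\Pi+(1-\Pi)\tau_j(1-\Pi)$. Since $\tau_j$ is traceless and $1-\Pi$ has rank one, the last term has trace norm $|{\rm tr}\,\Pi\tau_j|$. Therefore

$$\|f_j\|\le3\sqrt\epsilon\,\|\sigma_0^{-1/2}\sigma_j\|_2\qquad(j\ge1).\tag{17}$$

To evaluate the norm, take independent $\chi$ and $\chi'$, and put $v=D|\langle\chi|\chi'\rangle|^2$. Then ${\rm tr}\,\Delta_\chi\rho_a^{-1}\Delta_{\chi'}=\kappa(v-1)$, where $\kappa=D/(a(D-1)^2)\le8$. Since $\Delta_\chi$ is traceless, terms that place it on different sets of copies are orthogonal. Thus

$$\|\sigma_0^{-1/2}\sigma_j\|_2^2=\binom Nj\kappa^j\,\mathbb E\big[v(v-1)^j\big].$$

We have $v|v-1|^j\le v^{j+1}+v$, and

$$1=\mathbb Ev\le\mathbb Ev^{j+1}=\frac{(j+1)!}{\prod_{l=1}^j(1+l/D)}.$$

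Also $1+l/D\ge(l/j)(1+ja)$ for $l\le j$, so the product in the denominator is at least $\big((1+ja)/{\rm e}\big)^j$. It follows that

$$\|\sigma_0^{-1/2}\sigma_j\|_2^2\le2(j+1)\Big(\frac{8{\rm e}N}{1+ja}\Big)^j\le\Big(\frac{100N}{1+ja}\Big)^j.\tag{18}$$

Now set $n=1600N$ in (2), and let $|y-a|\le w_k(a)$. By (17) and (18), each term of $f$ with $j>k$ has norm at most $3\sqrt\epsilon\,4^{-j}$. Dropping these terms leaves a polynomial of degree at most $k$ that is within

$$2\epsilon+4^{-k}\sqrt\epsilon\tag{19}$$

of $F(y)$. For the window starting at $x>0$, take $a=x$. For the window starting at 0, take $a=n^{-1/2}\le1/40$. When $4^k\le1/(4\epsilon)$, the quantity (19) is at most $2^{-k}\sqrt{4\epsilon}$. Hence $F$ is $(1600N,4\epsilon)$-regular, which completes the proof of (3).

As a first application, we find the cost of $e^{-itg(\rho)}$ for several kinds of $g$ on $[0,1]$. Take $t\ge1$, let $\epsilon$ be below a constant depending on $g$, and write $\ell=\log(1/\epsilon)$. Implied constants may depend on $g$, but not on $t$ or $\epsilon$. The optimal numbers of copies are

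$$\Theta\big(t^2/\epsilon\big)\qquad\text{if }g'\text{ is Lipschitz and }g\text{ is not constant on }[0,1/2],\tag{20}$$

$$\Theta\Big(\frac{t^2}\epsilon+\frac{(t/\epsilon)^{2/\alpha}}{\ell^4}\Big)\qquad\text{if }g(x)=x^\alpha,\quad0<\alpha<2,\quad\alpha\ne1,\tag{21}$$

$$\Theta\Big(\frac{t^2}{\epsilon^2\ell}\Big)\qquad\text{if }g(x)=|x-1/4|.\tag{22}$$

The upper bound in (22) holds, with a universal constant, for every 1-Lipschitz $g$. None of these statements restricts the spectrum of $\rho$. For the upper bounds, append a maximally mixed qubit to each copy and any qubit to the target, and use $g(2x)$ in place of $g(x)$. The lower bounds already hold for eigenvalues at most $1/2$.

We use two classical facts. Jackson's theorem [13] says that on an interval of length $w$, degree $k$ achieves error $O(Lw/(k+1))$ for an $L$-Lipschitz function. For $k\ge1$ it achieves $O(Lw^2/k^2)$ if the derivative is $L$-Lipschitz. The approximants are linear in the function, so vector values are allowed. Bernstein's theorem [14] says that, for non-integer $\alpha>0$, the best error of degree $k$ for $x^\alpha$ on $[0,w]$ is $\Theta(w^\alpha(k+1)^{-2\alpha})$. The best error for $|x|$ on $[-w,w]$ is $\Theta(w/(k+1))$.

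For the upper bounds it suffices, by (3), to choose $n\ge1/\epsilon$ so that the local errors are $O(2^{-k}\sqrt\epsilon)$ whenever $4^k\le1/\epsilon$. Note that $\epsilon(\ell/(k+1))^p=O(2^{-k}\sqrt\epsilon)$ in this range, for any fixed $p\ge0$. For (20), take $n=t^2/\epsilon$. Jackson's theorem gives errors $O(\sqrt\epsilon)$ for $k=0$ and $O(\epsilon)$ for $k\ge1$. For (22), take $n=t^2/(\epsilon^2\ell)$, which gives errors $O\big(\epsilon\sqrt{\ell/(k+1)}\big)$.

For (21), take $n$ to be the stated expression, so that $tn^{-1/2}\le\sqrt\epsilon$ and $tn^{-\alpha/2}\le\epsilon\ell^{2\alpha}$. A window with $x\le8w_k(x)$ lies in $[0,C/\sqrt n]$. There $F(y)=1-ity^\alpha+O(\epsilon)$, and Bernstein's theorem gives error $O\big(\epsilon+\epsilon(\ell/(k+1))^{2\alpha}\big)$. For any other window, $F$ is analytic on the disc of radius $4w_k(x)$ about $x$. It varies there by $O(tw_k(x)x^{\alpha-1})=O\big(\sqrt{(k+1)\epsilon}\big)$. Its Taylor polynomial then has error $O\big(4^{-k}\sqrt{(k+1)\epsilon}\big)$ on the window.

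For the lower bounds, let $n$ be 1600 times the number of copies, so that $F$ is $(n,4\epsilon)$-regular. The case $k=0$ and continuity imply that $tg$ varies by $O(\sqrt\epsilon)$ on every interval of length $n^{-1/2}$ in $[0,1/2]$. Adding these variations gives $n=\Omega(t^2/\epsilon)$ in all three cases.

At the largest allowed degree, $k=\Theta(\ell)$, the local errors are $O(\epsilon)$. For (21), we have $F(y)=1-ity^\alpha+O(\epsilon)$ on $[0,n^{-1/2}]$. Bernstein's theorem then forces $tn^{-\alpha/2}\ell^{-2\alpha}=O(\epsilon)$. For (22), use a window centered at $1/4$, whose length is $\Theta(\sqrt{\ell/n})$. On it, ${\rm Im}\,F(y)=-t|y-1/4|+O((\ell\epsilon)^{3/2})$, which forces $t/\sqrt{n\ell}=O(\epsilon)$. This proves (20)-(22).

The case $\alpha=1/2$ shows what it costs not to know the eigenvectors. If the eigenbasis is known, one can measure the $n$ copies in it and use the observed frequencies $\hat r_b$ to set the phases. Since $\mathbb E\,|\sqrt{\hat r_b}-\sqrt{r_b}|\le n^{-1/2}$, the argument given above for $\bar W$ shows that $O(t^2/\epsilon^2)$ copies suffice. With an unknown eigenbasis the cost is of order $t^4$, even at constant error.

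As a second application, consider coherent phase estimation with resolution $\gamma\le1/2$. Suppose that $\|F(x+\gamma)-F(x)\|\ge1$ for some $x$ and $x+\gamma$ in $[0,1/2]$. Then (3) and (4) show that $\Omega(1/(\gamma^2\epsilon))$ copies are required for $\epsilon\le1/64$.

This bound is attained by $F(x)=\sum_l\varphi(x/\gamma-l)|l\rangle$, where $\varphi$ is a fixed smooth function supported in $[-1,1]$ with $\sum_l\varphi(u-l)^2=1$. The proof of (20) applies with $1/\gamma$ in place of $t$. For this isometry, the count $O(1/\epsilon^3)$ of [1] cannot be improved when $\gamma=\epsilon$. The saving found in [2] concerns constant error.

The states (16) have rank at most $1/a+1$. So an isometry with $\|F(2/R)-F(1/R)\|\ge1$, where $R\ge4$, needs $\Omega(R^2/\epsilon)$ copies even when the rank is promised to be at most $R+1$.

It is useful to compare these counts with those of earlier methods. With Jackson's degree bounds, the approach of [4-7] uses $\tilde O(t^4/\epsilon^5)$ copies for the square root and $\tilde O(t^2/\epsilon^3)$ for Lipschitz functions. Equations (21) and (22) save more than a factor $1/\epsilon$ and leave no further room. The lower bounds of [2-3] concern the linear function, and that of [15] concerns protocols that first measure the copies. We know of no earlier matching bounds for general $F$.

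Several ideas used here come from work on estimation. Combining polynomial approximation with unbiased estimators is a classical method for nonsmooth functionals [16-17]. Its quantum version estimates ${\rm tr}\,p(\rho)$ by sums of cycles [18-19], and the cycles in (6) differ by passing through the target. Nearly quadratic lower bounds for spectrum estimation [20] already point to a resolution of order $n^{-1/2}$ for small eigenvalues. A random vector hidden in a maximally mixed state, as in (16), is a familiar hard instance; see for example [21]. What is new here is the pair of estimates (9) and (18), which have the same dependence on $1+jx$ at every order $j$, and their use to characterize the cost of an arbitrary function.

*Discussion:* The cost of applying a function of an unknown state is decided by a problem of approximation in one real variable. Two requirements enter. Fluctuations of the applied function must be of order $\sqrt\epsilon$, which is the condition at degree 0. Its bias must be of order $\epsilon$, which is the condition at degree of order $\log(1/\epsilon)$. For the exponential, the first requirement sets the cost. For functions with a corner or a cusp, the second can cost far more, however easy the function is to compute.

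We have counted copies only, and make no claim about the number of gates. The general characterization (3) also leaves out eigenvalues above $1/2$, although the applications (20)-(22) include them. An eigenvalue near 1 fluctuates less, so we expect the windows to narrow there. A promise of low rank should likewise narrow the windows near 0. Determining the exact widths in these two cases remains open.
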